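# Uniform Convergence for α-Separated Random Variables: Soft Brackets and Hidden Expanders

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which countable classes of binary functions obey a distribution-free uniform law of large numbers when dependence is measured by the α-separation coefficient of Lampert, Ralaivola and Zimin. There are only two possibilities. For $n$ variables with coefficient at most $\gamma$, the worst-case expected uniform deviation is either $O(n^{-1/2}+\gamma^c)$ for some $c>0$, or equal to $1$ for all $n$ and all $\gamma>0$. The first case occurs exactly when the class has *soft brackets*, a randomized form of bracketing. The second occurs exactly when the class hides expander graphs. Having soft brackets is strictly stronger than finite VC dimension and strictly weaker than uniformly bounded bracketing numbers. The same condition characterizes proper agnostic learnability and uniform approximation by independent variables. For halfspaces in fixed dimension $d\ge2$, the worst-case deviation has exact order $n^{-1/2}+\gamma^{2/(d+1)}$.

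**Keywords:** uniform convergence, dependent data, bracketing, expanders.

## 1. Introduction

Let $\mathcal A=\{X_1,\dots,X_n\}$ be random variables in a measurable space $\mathcal X$, and let $\mathcal F$ be a countable class of measurable functions $\mathcal X\to\{0,1\}$. Write $P_n$ for the empirical measure and $P$ for the average of the marginal laws. We study
$$\Phi(\mathcal A)=\sup_{f\in\mathcal F}|P_nf-Pf|.$$
For independent variables, Vapnik–Chervonenkis theory [10, 23] gives
$$\mathbb E\,\Phi(\mathcal A)\le C\sqrt{\mathrm{VC}(\mathcal F)/n},$$
and no distribution-free convergence is possible when the VC dimension is infinite.

Lampert, Ralaivola and Zimin [15] proposed a measure of dependence for variables that have no natural order. With $\alpha(X|Y)=\sup_{B,C}|\mathbb P[X\in B,Y\in C]-\mathbb P[X\in B]\mathbb P[Y\in C]|$, their *α-separation coefficient* is
$$\vec\alpha(\mathcal A)=\min_{\sigma}\frac1n\sum_{i=1}^{n-1}\alpha\big(X_{\sigma(i)}\,\big|\,X_{\sigma(i+1)},\dots,X_{\sigma(n)}\big),$$
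where $\sigma$ ranges over permutations. Their Approximation Theorem moves bounded real variables with small $\vec\alpha$ a short distance to make them independent. This yields concentration for sums and for suprema of Lipschitz functions. It does not apply to classifiers, whose values can change under arbitrarily small moves.

We ask which classes of classifiers tolerate this kind of dependence. Define
$$U(n,\gamma)=\sup\{\mathbb E\,\Phi(\mathcal A):\ |\mathcal A|=n,\ \vec\alpha(\mathcal A)\le\gamma\}.$$
Our main result, Theorem 3, is that every class satisfies exactly one of
$$U(n,\gamma)\le C\Big(\sqrt{\kappa/n}+\gamma^{1/(15\kappa)}\Big)\qquad\text{or}\qquad U(n,\gamma)=1,$$
in each case for all $n$ and all $\gamma\in(0,1]$. Here $C$ is an absolute constant. The parameter $\kappa$ is a logarithmic count of *soft brackets*, and it is finite exactly in the first case. The second case is characterized by a forbidden configuration, which plays the role that shattering plays for independent data.

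The same criterion decides whether an approximation theorem holds uniformly over $\mathcal F$ (Theorem 4) and whether $\mathcal F$ is properly agnostically learnable (Theorem 5). It fails for a class of VC dimension two. When it holds, the exponent of $\gamma$ can be arbitrarily small: for halfspaces in $\mathbb R^d$, $d\ge2$, Theorem 6 gives
$$U(n,\gamma)\asymp_d n^{-1/2}+\gamma^{2/(d+1)}\qquad(0<\gamma\le1/2).$$

Section 2 discusses earlier work, and Section 3 proves the Bracketing Theorem. Section 4 derives the concentration bounds and the characterization. Section 5 treats approximation and learning, and Section 6 gives applications. The appendix states four classical tools and contains two deferred proofs.

## 2. Related work

Under β-mixing, uniform bounds transfer from independent data by the blocking method of Yu [24]. Under α-mixing, the general results of Andrews and Pollard [3], Ben Hariz [5], and Dedecker, Kroll, Merlevède and Wendler [9] give sufficient conditions in terms of bracketing numbers. For unordered data, Dagan et al. [8] obtain learning guarantees under Dobrushin's condition, which constrains every conditional law. Our setting is that of [15], which extends the covers of Janson [12].

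The closest qualitative results are those of Adams and Nobel [1] and van Handel [22]. The former show that countable VC classes converge uniformly along every stationary ergodic process. The latter characterizes universal Glivenko–Cantelli classes by finiteness of the bracketing numbers for each fixed measure. Using the projective planes of [2], van Handel also shows that these numbers need not be bounded uniformly over measures. We need uniformity over measures, and ordinary brackets then cease to be the right criterion (Proposition 2).

Soft brackets can be read as one-way communication protocols that are allowed to abstain. Kremer, Nisan and Ron [14] showed that VC dimension governs such protocols when errors are averaged over a product distribution. Here the error must be small at every input, and only abstention is averaged.

Several techniques below are borrowed. The duality between fooling and sandwiching is familiar from Bazzi [4]. We also use regularity for VC classes [16], the standard density increment for finding a regular pair, boosting [11], and chaining with brackets [20]. Uniform bracketing bounds for halfspaces are known [6], and our estimate for them is modelled on factorization bounds in discrepancy theory [18].

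## 3. Bracketing Theorem

We will often use the identity
$$\alpha(X|Y)=\tfrac12\sup_B\mathbb E\big|\mathbb P[X\in B\mid Y]-\mathbb P[X\in B]\big|.\tag{1}$$
A *pair* $(X,F)$ consists of a random point of $\mathcal X$ and a random member of $\mathcal F$, each taking finitely many values. Let $X'$ be a copy of $X$ independent of $F$, and put
$$\omega(\gamma)=\sup\big\{|\mathbb EF(X)-\mathbb EF(X')|:\ \alpha(X|F)\le\gamma\big\}.$$

**Definition 1 (Hidden expanders).** The class $\mathcal F$ *hides expanders* if, for every $\varepsilon>0$, there are a pair $(X,F)$ and $b\in\{0,1\}$ with
$$\alpha(X|F)\le\varepsilon,\qquad \mathbb P[F(X)=b]=1,\qquad \mathbb P[F(X')=b]\le\varepsilon.$$

The law of $(X,F)$ is a weighted bipartite graph, and the first condition is the expander mixing property. The other two say that the value $b$ is rare but appears on every edge.

**Definition 2 (Soft brackets).** Let $\mu$ be a probability measure on a finite set $A\subset\mathcal X$. An *$(N,\delta)$-soft bracketing* randomly assigns to each $f\in\mathcal F$ two functions $l_f\le u_f$ from $A$ to $\{0,1\}$. Every realization uses at most $N$ different brackets $[l_f,u_f]$, and for all $f\in\mathcal F$ and $x\in A$,
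$$\mathbb P\big[f(x)\notin[l_f(x),u_f(x)]\big]\le\delta,\qquad \mathbb E\,\mu(u_f-l_f)\le\delta.$$
Let $\mathcal N(\delta)$ be the least $N$ that works for all $(A,\mu)$. The class *has soft brackets* if $\kappa=1+\log\mathcal N(1/8)$ is finite.

We call the event in the first condition a *miss*, and we call a bracket *open* at $x$ if $l_f(x)<u_f(x)$. Deterministic soft brackets with $\delta<1$ are ordinary brackets.

**Theorem 1 (Bracketing Theorem).** *If $\mathcal F$ does not hide expanders, then it has finite VC dimension and has soft brackets. Every class with soft brackets satisfies $\mathcal N(4^{-k})\le e^{10\kappa k}$ for all integers $k\ge1$.*

For a signed measure $\sigma$ on a product space, let $\|\sigma\|_\square$ be the supremum of $|\sigma(S)|$ over rectangles $S$, that is, over product sets.

**Lemma 1.** *Let $\pi$ be the law of a pair $(X,F)$, and let $\lambda$ be a product probability measure with $\|\pi-\lambda\|_\square\le\gamma$. Then the law of $(X',F)$ is within $2\gamma$ of $\lambda$ on every set, and $\alpha(X|F)\le3\gamma$. Consequently, for $R(x,f)=f(x)$,*
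$$|\pi(R)-\lambda(R)|\le\omega(3\gamma)+2\gamma.$$

*Proof.* Corresponding marginals of $\pi$ and $\lambda$ differ by at most $\gamma$ in total variation, so their products differ by at most $2\gamma$. The other claims follow by the triangle inequality. ∎

*Proof of Theorem 1.* **Step 1: infinite VC dimension gives hidden expanders.** Take a shattered set of size $r^2$ and a uniformly random $r$-element subset $T$. Let $F$ have trace $T$, and let $X$ be uniform in $T$. Then $F(X)=1$ and $\mathbb P[F(X')=1]=1/r$. For every $B$, the variance of $|B\cap T|/r$ is at most $1/(4r)$. Hence $\alpha(X|F)\le r^{-1/2}$ by (1).

**Step 2: if $\omega(\gamma)$ does not tend to $0$ as $\gamma\to0$, then $\mathcal F$ hides expanders.** Suppose that $\omega(\gamma)>\varepsilon>0$ for all $\gamma>0$. By Step 1 we may assume finite VC dimension. Fix $\theta\in(0,1)$ and put $\delta=\theta(\varepsilon/8)^{1+1/\theta}$. By Theorem A there is an $N$ such that, for every $\mu$, the class is covered by $N$ balls of radius $\delta$ in $L_1(\mu)$. Put $\gamma=\delta\varepsilon/(2N)$.

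There is a pair with law $\pi$ and product of marginals $\lambda=\mu\otimes\nu$, and there is a value $b$, such that
$$\|\pi-\lambda\|_\square\le\gamma,\qquad \pi(E)\ge\lambda(E)+\varepsilon,\qquad\text{where }E=\{(x,f):f(x)=b\}.$$
Partition the support of $\nu$ into sets $B_1,\dots,B_N$, with $B_j$ within distance $\delta$ of a centre $f_j$. Let $S_j=\{f_j\ne b\}\times B_j$, and let $O$ be the union of these disjoint rectangles. Then $\lambda(E\,\triangle\,O^c)\le\delta$. Therefore
$$\lambda(E\cap O)\le\delta,\qquad \pi(E\cap O)\ge\pi(E)-\pi(O^c)\ge\varepsilon-\delta-N\gamma.$$

For a rectangle $S$ put $p(S)=\pi(E\cap S)-\gamma$, and note that $p(S)\le\lambda(S)$. Since $\delta\le\varepsilon/8$ and $N\gamma\le\varepsilon/16$,
$$\sum_j\Big(p(S_j)-\frac\varepsilon8\lambda(S_j)-\frac{\varepsilon}{8\delta}\lambda(E\cap S_j)\Big)\ge\varepsilon-\delta-2N\gamma-\frac\varepsilon4\ge\frac\varepsilon2.$$
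Some summand is at least $\varepsilon/(2N)$. Its rectangle, which we call $S_0$, satisfies
$$\lambda(S_0)\ge\frac{\varepsilon}{2N},\qquad p(S_0)\ge\frac\varepsilon8\lambda(S_0),\qquad \lambda(E\cap S_0)\le\frac{8\delta}{\varepsilon}\lambda(S_0).$$

Among rectangles $S\subset S_0$ with $\lambda(S)>0$, choose one that maximizes $p(S)/\lambda(S)^{1-\theta}$. Then
$$\lambda(S)^\theta\ge\frac{p(S)}{\lambda(S)^{1-\theta}}\ge\frac\varepsilon8\lambda(S_0)^\theta.$$
It follows that $\lambda(S)\ge(\varepsilon/8)^{1/\theta}\lambda(S_0)$ and $p(S)\ge\varepsilon\lambda(S)/8$. Our choices of $\delta$ and $\gamma$ now give $\lambda(E\mid S)\le\theta$ and $\gamma/p(S)\le\theta$.

Let $\tilde\pi=\pi(\cdot\mid E\cap S)$, and let $\tilde\lambda=\lambda(\cdot\mid S)$, which is a product measure. By maximality, every rectangle $S'\subset S$ satisfies
$$\tilde\pi(S')=\frac{p(S')+\gamma}{p(S)+\gamma}\le\tilde\lambda(S')^{1-\theta}+\theta\le\tilde\lambda(S')+2\theta.$$
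This includes the case $\lambda(S')=0$, since then $\pi(S')=0$. The complement of $S'$ in $S$ is a disjoint union of two rectangles, so $\|\tilde\pi-\tilde\lambda\|_\square\le4\theta$. By Lemma 1, a pair with law $\tilde\pi$ has $\alpha(X|F)\le12\theta$ and $\mathbb P[F(X')=b]\le9\theta$. It also has $F(X)=b$ almost surely. As $\theta$ is arbitrary, $\mathcal F$ hides expanders.

**Step 3: if $\omega(\gamma)\to0$, then $\mathcal F$ has soft brackets.** Choose $\gamma>0$ with $\eta:=\omega(3\gamma)+2\gamma\le1/80$. Fix $(A,\mu)$, and let $G\subset\mathcal F$ contain one representative of each restriction to $A$. Let $\mathcal K$ be the convex hull of the functions $\pm\gamma^{-1}\mathbf 1_S$, for rectangles $S\subset A\times G$. With $\pi$ and $\nu$ ranging over probability measures on $A\times G$ and on $G$, the minimax theorem gives
$$\min_{H\in\mathcal K}\max_{\pi,\nu}\,(\pi-\mu\otimes\nu)(R-H)=\max_{\pi,\nu}\Big[(\pi-\mu\otimes\nu)(R)-\frac{\|\pi-\mu\otimes\nu\|_\square}{\gamma}\Big].$$
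The last bracket is negative if the norm exceeds $\gamma$. Otherwise it is at most $\eta$, by Lemma 1. For an optimal $H$, the function $H^+=H+\max(R-H)$ therefore satisfies
$$H^+\ge R,\qquad \mu\big(H^+(\cdot,f)-f\big)\le\eta\quad\text{for all }f\in G.$$

Write $H$ as the mean of a random function $\pm\gamma^{-1}\mathbf 1_S$. Average $r=\lceil16/(\eta\gamma^2)\rceil$ independent copies and add the constant $\max(R-H)$. The result $\hat H$ has mean $H^+$ and pointwise variance at most $\eta/16$. Set $u_f(x)=\mathbf 1\{\hat H(x,f)>1/2\}$. Each realization of $u_f$ depends on $f$ through only $r$ bits. Chebyshev's inequality gives
$$\mathbb P[u_f(x)=0]\le\eta\ \text{ if }f(x)=1,\qquad \mathbb P[u_f(x)=1]\le4H^+(x,f)+\eta\ \text{ if }f(x)=0.$$
Hence $\mathbb E\,\mu(u_f\ne f)\le5\eta$.

The same construction for $1-R$ gives $l_f$ with $\mathbb P[l_f(x)>f(x)]\le\eta$ and $\mathbb E\,\mu(l_f\ne f)\le5\eta$. The bracket $[\min(l_f,u_f),\max(l_f,u_f)]$ has miss probability at most $\eta$ and expected width at most $10\eta$. Thus $\mathcal N(1/8)\le4^r$.

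**Step 4: amplification.** Run $T=10k$ rounds. Before each round, group the functions according to the sequence of brackets they have received. Within a group, the number $a(x)$ of earlier brackets open at $x$ is common to all members. For each group, draw a fresh $(\mathcal N(1/8),1/8)$-soft bracketing for the probability measure proportional to $4^{a(x)}\mu(x)$. After $T$ rounds there are at most $\mathcal N(1/8)^T$ groups.

Fix $f$, and let $m(x)$ count its misses at $x$. In conditional expectation, a round multiplies each of $\mu(4^a)$ and $4^{m(x)}$ by at most $11/8$. So after the last round, both $\mathbb E\,\mu(a\ge T/3)$ and $\mathbb P[m(x)\ge T/3]$ are at most
$$(11/8)^T4^{-T/3}\le4^{-k}.$$
Make the final bracket open where $a(x)\ge T/3$. Elsewhere, close it at the majority value of the closed brackets, breaking ties towards $0$. This bracket depends only on the group, and it can miss only where $m(x)\ge T/3$. Hence $\mathcal N(4^{-k})\le\mathcal N(1/8)^{10k}$. ∎

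## 4. Concentration results

### 4.1. Soft covers

Following [15], call $I\subset[n]$ *$\gamma$-independent* if $\vec\alpha(\{X_i:i\in I\})\le\gamma$. We use exact fractional covers. These are $\gamma$-independent sets $I_j$ with weights $w_j\ge0$ such that $\sum_{j:\,i\in I_j}w_j=1$ for every $i$. Let $\chi^\star_\gamma$ be the least total weight of such a cover. In particular, $\chi^\star_\gamma=1$ if $\vec\alpha(\mathcal A)\le\gamma$.

By monotone convergence, it suffices to prove our upper bounds for finite subclasses. We may then replace each $X_i$ by a fixed representative of its atom in the partition generated by the subclass. This preserves $\Phi$ and increases no α-coefficient. So we assume that the variables take values in a finite set $A$.

Fix an optimal cover and put $m=n/\chi^\star_\gamma$. Order each $I_j$ by reversing its optimal permutation. Let $Q_{ij}$ be the conditional law of $X_i$ given its predecessors in $I_j$, and define the random probability measure
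$$Q=\frac1n\sum_jw_j\sum_{i\in I_j}Q_{ij}.$$

**Lemma 2.** *For $g:A\to[0,1]$ we have $\mathbb E|Qg-Pg|\le2\gamma$. For $g:A\to[-1,1]$ and $0<\lambda\le1$,*
$$\mathbb E\exp\big(m\lambda(P_ng-Qg-\lambda Q|g|)\big)\le1.$$

*Proof.* For indicators, the first claim follows from (1) and $\sum_jw_j|I_j|=n$. Convexity gives the general case.

For the second claim, let $Z_j=\lambda\sum_{i\in I_j}(g(X_i)-Q_{ij}g-\lambda Q_{ij}|g|)$. Since $e^y\le1+y+y^2$ on $[-1,1]$, successive conditioning gives $\mathbb Ee^{Z_j}\le1$. As in [12], apply Jensen's inequality with weights $w_j/\chi^\star_\gamma$. ∎

### 4.2. The concentration

**Theorem 2.** *Suppose that $\mathcal F$ has soft brackets. For every set $\mathcal A$ of $n$ variables and all $\gamma\in(0,1]$, $s\ge1$ and $t>0$,*
$$\mathbb P\Big[\Phi(\mathcal A)>C\sqrt{(\kappa+s)\chi^\star_\gamma/n}+t\Big]\le e^{-s}+\frac{C\gamma^{1/(15\kappa)}}{t},$$
*where $C$ is an absolute constant. Moreover,*
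$$\mathbb E\,\Phi(\mathcal A)\le C\Big(\sqrt{\kappa\chi^\star_\gamma/n}+\gamma^{1/(15\kappa)}\Big).\tag{2}$$

We isolate the chaining argument, since it is needed again for halfspaces. Let $L\ge1$. Suppose that for each $k\ge1$ we have an $(e^{Lk},4^{-k})$-soft bracketing $[l^k_f,u^k_f]$ for $P$, independent of the sample. Write $\mathbb E'$ for expectation over the brackets alone, and set
$$D_k=\mathbb E'\max_f\max_{g\in\{l_f^k,u_f^k\}}|Qg-Pg|.$$

**Lemma 3.** *Let $K_0\ge0$ be an integer, and suppose that $\mathbb ED_k\le\Delta$ for $1\le k\le K_0$, where $\Delta\ge0$. Put $\rho=3\cdot4^{-K_0}+14\Delta$. Then for $s\ge1$ and $t>0$,*
$$\mathbb P\big[\Phi>26\sqrt{(L+s)/m}+t\big]\le e^{-s}+\rho/t,\qquad \mathbb E\,\Phi\le26\sqrt{(L+1)/m}+\rho.$$

*Proof.* Let $\tau=\sqrt{(L+s)/m}$. We may assume $\tau\le1$. Put $K=\min(K_0,\lfloor\log_2(1/\tau)\rfloor)$ and $\lambda_k=2^k\tau\le2^{k-K}$. At level zero use $l^0_f=0$, $u^0_f=1$ and $D_0=0$.

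The miss bound holds at every point, so it may be integrated against $P$, $P_n$ or $Q$. Thus $P_nf\le\mathbb E'P_nu^K_f+4^{-K}$ and $Pf\ge\mathbb E'Pu^K_f-2\cdot4^{-K}$. With $g^k_f=u^k_f-u^{k-1}_f$, this gives
$$P_nf-Pf\le3\cdot4^{-K}+D_K+\sum_{k=1}^K\mathbb E'(P_n-Q)g^k_f.$$
Also $\mathbb E'Q|u^k_f-f|\le\mathbb E'Q(u^k_f-l^k_f)+4^{-k}\le2\cdot4^{-k}+2D_k$, so
$$\mathbb E'Q|g^k_f|\le10\cdot4^{-k}+2D_k+2D_{k-1}.$$
The same bounds hold for $Pf-P_nf$, with the increments $l^{k-1}_f-l^k_f$.

Let $M_k=\mathbb E'\max_g\big((P_n-Q)g-\lambda_kQ|g|\big)$, where $g$ ranges over the at most $2e^{2Lk}$ increments of both kinds at level $k$. Summing the bounds above yields
$$\Phi\le3\cdot4^{-K}+10\tau+\sum_{k=1}^KM_k+7\sum_{k=1}^K2^{k-K}D_k.\tag{3}$$
Jensen's inequality and Lemma 2 give $\mathbb Ee^{m\lambda_kM_k}\le2e^{2Lk}$. Therefore, outside an event of probability at most $\sum_k2e^{-(1+s)k}\le e^{-s}$,
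$$\sum_kM_k\le\sum_k\frac{(2L+1+s)k}{m\lambda_k}\le4\tau.$$
The exponential moment bound also gives $\sum_k\mathbb EM_k\le4\tau$.

Finally, $4^{-K}\le4^{-K_0}+4\tau$, and the last term of (3) has mean at most $14\Delta$. Markov's inequality proves the tail bound. Taking expectations in (3) with $s=1$ proves the other bound. ∎

*Proof of Theorem 2.* By Theorem 1 we can take $L=10\kappa$. Summing the first bound of Lemma 2 over all bracket endpoints gives $\mathbb ED_k\le4\gamma e^{10\kappa k}$. Choose $K_0=\lfloor\log(1/\gamma)/(20\kappa)\rfloor$. Then $4^{-K_0}\le4\gamma^{1/(15\kappa)}$, and Lemma 3 applies with $\Delta=4\sqrt\gamma$. ∎

### 4.3. Lower bound and characterization

Given a pair $(X,F)$, write $\mu$ for the law of $X$ and $\mu_f$ for its conditional law given $F=f$. Draw $F$, and then draw $X_1,\dots,X_n$ independently from $\mu_F$. By (1) and Jensen's inequality, the α-coefficient of each $X_i$ against all the other variables is at most $\alpha(X|F)$. Since $\mathbb E(P_nF-PF)=\mathbb EF(X)-\mathbb EF(X')$, we obtain
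$$U(n,\gamma)\ge\omega(\gamma)\qquad\text{for every }n.\tag{4}$$

**Theorem 3.** *For a countable class $\mathcal F$ of measurable binary functions, the following are equivalent.*

1. *$\mathcal F$ does not hide expanders.*
2. *$\mathcal F$ has soft brackets.*
3. *There are $C,c>0$ such that $U(n,\gamma)\le C(n^{-1/2}+\gamma^c)$ for all $n$ and all $\gamma\in(0,1]$.*
4. *$U(n,\gamma)<1$ for some $n$ and some $\gamma>0$.*

*Proof.* Theorem 1 gives $1\Rightarrow2$, Theorem 2 gives $2\Rightarrow3$, and $3\Rightarrow4$ is immediate. If $\mathcal F$ hides expanders, then $\omega(\gamma)=1$ for all $\gamma>0$. So (4) gives $4\Rightarrow1$. ∎

## 5. Other consequences of the Bracketing Theorem

### 5.1. Approximation by independent variables

**Theorem 4.** *The class $\mathcal F$ has soft brackets if and only if, for every $\varepsilon>0$, there are $n_0$ and $\gamma>0$ with the following property. Every $\mathcal A$ with $n\ge n_0$ and $\vec\alpha(\mathcal A)\le\gamma$ can be coupled with independent variables $X_i^\star$, each distributed as $X_i$, such that*
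$$\mathbb E\sup_{f\in\mathcal F}\frac1n\sum_{i=1}^n|f(X_i)-f(X_i^\star)|\le\varepsilon.\tag{5}$$

*Proof.* Suppose that $\mathcal F$ has soft brackets. Then so does $\mathcal F'=\{|f-g|:f,g\in\mathcal F\}$. Indeed, take brackets of accuracy $1/16$ for $f$ and $g$. Leave the new bracket open where either is open, and elsewhere take the absolute difference of their values.

By Theorem A, each $f$ is within $\varepsilon/4$ in $L_1(P)$ of a function $f^\circ\in\mathcal F$ from a list whose length is bounded independently of $P$. The list generates a partition with at most $M=M(\mathcal F,\varepsilon)$ cells. Order the variables so that the coefficients $\alpha_i=\alpha(X_i|X_1,\dots,X_{i-1})$ have average at most $\gamma$.

Let $c_i$ be the cell of $X_i$. Conditionally on the earlier variables and the earlier auxiliary randomness, couple $c_i$ maximally with a cell $c_i^\star$ that has the unconditional law of $c_i$. By (1), $\mathbb P[c_i\ne c_i^\star]\le M\alpha_i$. Draw $X_i^\star$ afresh from the law of $X_i$ conditioned on the cell $c_i^\star$. These variables are independent and have the right marginals. Moreover,
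$$|f(X_i)-f(X_i^\star)|\le|f-f^\circ|(X_i)+\mathbf 1\{c_i\ne c_i^\star\}+|f-f^\circ|(X_i^\star).$$
So the left side of (5) is at most $\varepsilon/2+M\gamma+2U'(n,\gamma)$, where $U'$ is the function $U$ for $\mathcal F'$. By Theorem 3, this is at most $\varepsilon$ for large $n$ and small $\gamma$.

Conversely, suppose that $\mathcal F$ hides expanders. Build the sample of Section 4.3 from a pair in Definition 1 with parameter $\min(\gamma,1/4)$. Every $X_i$ satisfies $F(X_i)=b$. Since $F$ takes finitely many values, the law of large numbers applies to the $X_i^\star$ simultaneously for all of them. Under any coupling, the expected fraction of indices with $F(X_i^\star)=b$ is therefore at most $1/4+o(1)$. Thus (5) fails for $\varepsilon=1/2$ and large $n$. ∎

### 5.2. Learning

Consider a labelled sample $\{(X_i,Y_i)\}$ with $Y_i\in\{0,1\}$ and average marginal $P$. Let $\mathrm{err}(h)=P\{(x,y):h(x)\ne y\}$ and $\mathrm{err}^*=\inf_{f\in\mathcal F}\mathrm{err}(f)$.

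**Theorem 5.** *If $\mathcal F$ has soft brackets, then empirical risk minimization has expected excess error at most twice the right side of (2). The minimal empirical risk estimates $\mathrm{err}^*$ with expected absolute error at most the right side of (2).*

*If $\mathcal F$ does not have soft brackets, then the following hold for every $n$ and every $\gamma>0$.*

1. *Every learner whose outputs lie in a fixed countable class of VC dimension at most $V$, where $V\ge1$, has expected excess error at least $c/V$ on some sample of size $n$ with $\vec\alpha\le\gamma$. Here $c>0$ is an absolute constant.*
2. *Every estimator of $\mathrm{err}^*$ has expected absolute error at least $1/5$ on some such sample.*

Classes of infinite VC dimension are not learnable even from independent data. Hence soft brackets characterize proper agnostic learnability under α-separation.

*Proof.* Complementing the brackets at points with $y=1$ gives soft brackets of the same size for the loss class. Theorem 2 then proves the positive statements.

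For the negative statements, take a pair from Definition 1 with $\varepsilon=\min(\gamma,1/5)$.

*Part 1.* Let $F_1,G_1,\dots,F_k,G_k$ be independent copies of $F$. Given these, draw the sample independently from
$$\frac1{2k}\sum_{j=1}^k\big(\mu_{F_j}\otimes\delta_b+\mu_{G_j}\otimes\delta_{1-b}\big).$$
Consider its law conditional on $(F_1,G_1)$ only. By (1) and the triangle inequality, this law has $\vec\alpha\le\varepsilon$. Writing $\Delta_j(h)=\mu_{F_j}(h=b)-\mu_{G_j}(h=b)$, its error function is
$$\mathrm{err}(h)=\frac12-\frac{\Delta_1(h)}{2k},$$
because the other components average to pure label noise. We have $\mathbb E\Delta_1(F_1)\ge1-\varepsilon$.

Let $\hat h$ be the learner's output. Symmetry in $j$ gives $\mathbb E\Delta_1(\hat h)=\mathbb E\frac1k\sum_j\Delta_j(\hat h)$. Draw $\xi_j\sim\mu_{F_j}$ and $\xi_j'\sim\mu_{G_j}$, conditionally independently. Unconditionally, these $2k$ points are independent with law $\mu$. Jensen's inequality and Theorem A give
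$$\mathbb E\Delta_1(\hat h)\le\mathbb E\sup_h\Big|\frac1k\sum_j\big(h(\xi_j)-h(\xi_j')\big)\Big|\le C\sqrt{V/k},$$
where $h$ ranges over the output class. Choose $k=O(V)$ so that this is at most $1/4$. The excess error, averaged over $(F_1,G_1)$, is then at least $1/(4k)$. Some value of $(F_1,G_1)$ achieves this bound.

*Part 2.* Given $F$, draw the sample independently from $\frac12\mu_F\otimes\delta_b+\frac12\mu\otimes\delta_{1-b}$. Its unconditional law has $\vec\alpha\le\varepsilon$ and $\mathrm{err}^*=1/2$. Conditionally on $F=f$, the sample is independent and $\mathrm{err}^*\le\mu(f=b)/2$. This last bound has mean at most $\varepsilon/2$.

An estimator with expected error at most $\eta$ under all these laws has unconditional mean at least $1/2-\eta$ and at most $\varepsilon/2+\eta$. Hence $\eta\ge(1-\varepsilon)/4\ge1/5$. ∎

We do not characterize learning with unrestricted outputs. Proposition 1 shows that finite VC dimension is insufficient for it as well.

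## 6. Applications

### 6.1. Halfspaces

To keep the class countable, we take halfspaces with rational coefficients.

**Theorem 6.** *Let $\mathcal F$ be the class of halfspaces in $\mathbb R^d$. Put $r_1(\gamma)=\gamma\log(1/\gamma)$ and $r_d(\gamma)=\gamma^{2/(d+1)}$ for $d\ge2$. For all $n$ and all $0<\gamma\le1/2$,*
$$c_d\big(n^{-1/2}+r_d(\gamma)\big)\le U(n,\gamma)\le C_d\big(n^{-1/2}+r_d(\gamma)\big),$$
*where $c_d,C_d>0$ depend only on $d$. Moreover, every $\mathcal A$ satisfies $\mathbb E\,\Phi(\mathcal A)\le C_d\big(\sqrt{\chi^\star_\gamma/n}+r_d(\gamma)\big)$.*

The proof is in the appendix. For fixed $d\ge2$, accuracy $\varepsilon$ thus needs the usual $\varepsilon^{-2}$ observations, but it needs dependence as small as $\varepsilon^{(d+1)/2}$.

### 6.2. Mixing processes and lattice models

Let the variables be indexed by $n$ sites of $\mathbb Z^D$, in lexicographic order. Suppose that each variable has α-coefficient at most $\gamma_k\in(0,1]$ against all earlier variables at $\ell_\infty$-distance at least $k$. For $D=1$, any bound on the usual strong mixing coefficient will do.

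As in [15], we cover the sites by separated sets. The residue classes modulo $k$ give $\chi^\star_{\gamma_k}\le k^D$, so Theorem 2 yields the following.

**Corollary 1.** *If $\mathcal F$ has soft brackets, then*
$$\mathbb E\,\Phi\le C\inf_{k\ge1}\Big(\sqrt{\kappa k^D/n}+\gamma_k^{1/(15\kappa)}\Big).$$

For these coefficients, soft brackets are necessary for any distribution-free rate, even for stationary sequences and any prescribed positive non-increasing $(\gamma_k)$. To see this, cut $\mathbb Z$ into blocks of length $M$ with a uniformly random shift. Fill the blocks with independent samples from Section 4.3, built from a hidden expander with parameter $\varepsilon\le\gamma_M$. The coefficient is at most $\varepsilon$ at every lag and vanishes at lags $k\ge M$. Yet $\mathbb E\,\Phi\ge(1-n/M)(1-\varepsilon)$.

This converse concerns one variable against its past. We make no necessity claim for the stronger condition that compares the entire past with the entire future.

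### 6.3. Two separating examples

**Proposition 1.** *The class of lines in $\mathbb F_q^2$, taken over all primes $q$ on disjoint domains, has VC dimension two and hides expanders. The corresponding class of planes in $\mathbb F_q^3$ has VC dimension at most three. For the class of planes, every learner has worst-case expected error at least $1/2$ over correctly labelled samples of size $n$ with $\vec\alpha\le\gamma$, for all $n$ and all $\gamma>0$.*

*Proof.* The dimension bounds hold because a shattered set is affinely independent and lies in one member of the class.

Let $\ell$ be a uniformly random line in a plane. Two distinct random points of $\ell$ form a uniform pair of distinct points of the plane. So $|B\cap\ell|/q$ has variance at most $1/(4q)$ for every $B$. For $X$ uniform on $\ell$, this gives $\alpha(X|\ell)\le q^{-1/2}$, while $\mathbb P[X'\in\ell]=1/q$.

For a target plane $H$, draw a uniform line $\ell\subset H$. Then sample independently from $\frac12\mathrm{Unif}(\ell)+\frac12\mathrm{Unif}(\mathbb F_q^3)$ and label the points by $H$. The sample has $\vec\alpha\le q^{-1/2}$, and each point has law $\frac12\mathrm{Unif}(H)+\frac12\mathrm{Unif}(\mathbb F_q^3)$.

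Now let $H$ be uniformly random. Relabel all draws from the second component by $0$, which changes the sample with probability at most $n/q$. Given $\ell$, the learner's output on the relabelled sample is independent of $H$. Also, given $\ell$, a uniform point of $H$ is within total variation $1/q$ of uniform on $\mathbb F_q^3$.

An output of density $\beta$ therefore has average error at least $\frac12(1-\beta-1/q)+\frac12(\beta-1/q)$. So the learner's expected error is at least $1/2-(n+1)/q$ for some $H$. Let $q\to\infty$. ∎

The next example, proved in the appendix, shows that the randomness in Definition 2 cannot be removed.

**Proposition 2.** *There is a countable class with soft brackets whose ordinary $L_1(\mu)$ bracketing numbers at width $1/4$ are unbounded over $\mu$.*

## 7. Appendix

We use four published results.

**Theorem A (VC classes [10]).** *Let a class have VC dimension at most $V$, where $V\ge1$. For every $\mu$, it is covered by $N(V,\delta)<\infty$ balls of radius $\delta$ in $L_1(\mu)$ with centres in the class. Its expected uniform deviation on $k$ i.i.d. points is at most $C\sqrt{V/k}$.*

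**Theorem B (Grothendieck; see [21]).** *Let $\sigma$ be a real matrix with $|\sum\sigma(x,j)a(x)b(j)|\le1$ whenever $\|a\|_\infty,\|b\|_\infty\le1$. Then there are probability vectors $p,q$ such that, for all $a,b$,*
$$\Big|\sum\sigma(x,j)a(x)b(j)\Big|\le K_G\|a\|_{L_2(p)}\|b\|_{L_2(q)},$$
*where $K_G$ is an absolute constant. In particular, $|\sum\sigma(x,j)\langle v_x,w_j\rangle|\le K_G$ for unit vectors in a Hilbert space.*

**Theorem C (Weighted cuttings [7, 17]).** *Given finitely many hyperplanes in $\mathbb R^d$ with total weight at most $1$, and $r\ge1$, the space can be covered by at most $C_dr^d$ closed, full-dimensional, possibly unbounded simplices. The interior of each is met by hyperplanes of total weight at most $1/r$.*

**Theorem D (Reverse hypercontractivity [19]).** *Let $x,y$ be uniform in $\{\pm1\}^d$, with independent coordinate pairs of correlation $\rho\in[0,1)$. If $A$ and $B$ have measure at least $\delta$, then $\mathbb P[x\in A,y\in B]\ge\delta^{2/(1-\rho)}$.*

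*Proof of Theorem 6.* All constants may depend on $d$. For $x,a\in\mathbb R^d$, write $x'$ and $a'$ for the first $d-1$ coordinates, and put
$$\varphi(x,a)=x_d-a_d-\langle a',x'\rangle,\qquad f_a(x)=\mathbf 1\{\varphi(x,a)>0\}.$$

**Brackets.** Work on a finite set $A$, as in Section 4.1. Up to complementation, each halfspace agrees on $A$ with $f_a$ for a non-empty open set of parameters $a$. Apply Theorem C, with $r=4^k$, to the hyperplanes $\{a:\varphi(x,a)=0\}$ weighted by $P(x)$. For each trace on $A$, choose a parameter in the interior of a simplex.

Intersect that simplex with a large cube containing all chosen parameters in its interior. The result is a polytope with vertices $v_1,\dots,v_s$, where $s\le C$. Set
$$u(x)=\mathbf 1\{\max_j\varphi(x,v_j)>0\},\qquad l(x)=\mathbf 1\{\min_j\varphi(x,v_j)\ge0\}.$$
Since $\varphi(x,\cdot)$ is affine and non-constant, $l\le f_a\le u$ for every interior $a$. The bracket is open at $x$ only if the hyperplane of $x$ meets the interior. We obtain at most $C4^{kd}$ ordinary brackets of width at most $4^{-k}$. Each endpoint is a Boolean combination of at most $C$ halfspaces.

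**Upper bound.** List these endpoints and their complements as $g_1,\dots,g_N$, with $N\le C4^{kd}$. Let $J$ maximize $(Q-P)g_j$, and put
$$\sigma(x,j)=\mathbb E\big[(Q(x)-P(x))\mathbf 1\{J=j\}\big],\qquad W(x,j)=g_j(x).$$
Then $\mathbb ED_k=\sum_{x,j}\sigma(x,j)W(x,j)$. By Lemma 2, $\sigma/(4\gamma)$ satisfies the hypothesis of Theorem B. With the resulting $p$ and $q$, the singular value decomposition shows that every matrix $Z$ satisfies
$$\Big|\sum_{x,j}\sigma(x,j)Z(x,j)\Big|\le4K_G\gamma\sqrt{\operatorname{rank}Z}\;\|Z\|_{L_2(p\otimes q)}.\tag{6}$$

For $0\le i\le2k$, apply Theorem C with $r=2^i$ to the hyperplanes defining the $g_j$, giving those of $g_j$ weight $q_j/C$. Assign each point of $A$ to a relatively open face of a simplex containing it. This splits $A$ into at most $C2^{id}$ cells. If $g_j$ is not constant on a cell, one of its defining affine functions takes both signs on the face. Its hyperplane then meets the interior of the simplex.

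Let $W_i(x,j)$ be the value of $g_j$ at a fixed representative of the cell of $x$. Then
$$\operatorname{rank}W_i\le C2^{id},\qquad \|W-W_i\|^2_{L_2(p\otimes q)}\le C2^{-i}.$$
Apply (6) to each term of $W=W_0+\sum_{i=1}^{2k}(W_i-W_{i-1})+(W-W_{2k})$. The last term has rank at most $N$, so
$$\mathbb ED_k\le C\gamma\sum_{i=0}^{2k}2^{i(d-1)/2}.$$
Choose $K_0$ with $4^{-K_0}\asymp\gamma^{2/(d+1)}$. Then Lemma 3 applies with $L=C$ and $\Delta=Cr_d(\gamma)$, which proves both upper bounds.

**Lower bound.** The term $n^{-1/2}$ arises already for independent data and one halfspace of probability $1/2$. By (4) and monotonicity, it remains to show that $\omega(\gamma)\ge cr_d(\gamma)$ for small $\gamma$.

Let $\lambda$ be the uniform law of $(x,a)$ on $[-1,1]^d\times[-1,1]^d$. Under $\lambda$, the variable $\varphi$ has a bounded, continuous, even density $h$ with $h(0)>0$. For an odd function $\psi$ with $|\psi|\le1$, define the probability measure $d\pi=(1+\psi(\varphi))\,d\lambda$. Then
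$$\pi(\varphi>0)-\lambda(\varphi>0)=\int_0^\infty\psi h.\tag{7}$$

Suppose that $\psi(t)=\int\hat\psi(\xi)e^{2\pi i\xi t}\,d\xi$ with $\hat\psi$ integrable. For indicators $g_1,g_2$ of subsets of the cube, let $\tilde g_1,\tilde g_2$ be their Fourier transforms in the last coordinate. Then
$$\iint g_1(x)g_2(a)\psi(\varphi)\,dx\,da=\int\hat\psi(\xi)\iint\tilde g_1(x',-\xi)\,\tilde g_2(a',\xi)\,e^{-2\pi i\xi\langle a',x'\rangle}\,dx'\,da'\,d\xi.$$
By Plancherel's theorem, the kernel $e^{-2\pi i\xi\langle a',x'\rangle}$ has operator norm $|\xi|^{-(d-1)/2}$ on $L_2(\mathbb R^{d-1})$. Cauchy–Schwarz and Plancherel in $\xi$ now give
$$\|\pi-\lambda\|_\square\le\sup_{\xi\ne0}|\hat\psi(\xi)|\,|\xi|^{-(d-1)/2}.\tag{8}$$

For $d\ge2$, let $\psi_0$ be a multiple of the $(2d+1)$-st derivative of $e^{-t^2}$, chosen so that $|\psi_0|\le1$ and $\int_0^\infty\psi_0>0$. Take $\psi(t)=\psi_0(t/\varepsilon)$. Since $|\hat\psi_0(\xi)|\le C|\xi|^{(d-1)/2}$, the bound (8) is at most $C\varepsilon^{(d+1)/2}$. For small $\varepsilon$, (7) is at least $c\varepsilon$.

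For $d=1$, take $\psi(t)=2\varepsilon t/(t^2+\varepsilon^2)$, for which $|\hat\psi(\xi)|=2\pi\varepsilon e^{-2\pi\varepsilon|\xi|}$. Then (8) is at most $C\varepsilon$, and (7) is at least $c\varepsilon\log(1/\varepsilon)$.

Finally, round $x$ and $a$ to a fine rational grid. This keeps $\lambda$ a product measure, does not increase $\|\pi-\lambda\|_\square$, and changes (7) arbitrarily little. Lemma 1 gives the required bound on $\omega$. ∎

*Proof of Proposition 2.* Let $\tau=1/100$ and $M=\lfloor e^{\tau d/16}\rfloor$. Give $\{\pm1\}^d$ the inner product $\langle x,y\rangle=d^{-1}\sum_ix(i)y(i)$, and call $x,y$ *adjacent* if $\langle x,y\rangle\ge\tau$. Draw $x_1,\dots,x_M,y_1,\dots,y_M$ independently and uniformly. On the domain $[M]$, let $f_j(i)$ indicate that $x_i$ and $y_j$ are adjacent.

For fixed $\delta>0$, we claim that the following hold with probability tending to one as $d\to\infty$.

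(a) For $k=1600$, the mean of any $k$ of the $x_i$, or any $k$ of the $y_j$, with distinct indices has squared norm below $\tau/2$.

(b) Any two index sets $S,T$ of size at least $\delta M$ contain $i\in S$ and $j\in T$ with $f_j(i)=1$.

(c) Every $f_j$ has density at most $1/4$.

Claim (c) follows from Hoeffding's inequality, since the probability of adjacency tends to zero. For (a), a sum $Z$ of $k$ independent signs satisfies $\mathbb Ee^{Z^2/(4k)}\le\sqrt2$. So the failure probability is at most $2M^k2^{d/2}e^{-dk\tau/8}$, which tends to zero.

For (b), put $p=e^{-5\tau^2d}$, and let $A,B$ be subsets of the cube of measure at least $\delta/2$. Under correlation $2\tau$, two points are adjacent with probability tending to one. By Theorem D, the adjacent pairs in $A\times B$ then have probability bounded away from zero. The density of this law with respect to the uniform law has second moment at most $e^{4\tau^2d}$. By Cauchy–Schwarz, the adjacent pairs in $A\times B$ have uniform measure at least $p$ for large $d$.

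We now use the greedy argument of Kleitman and Winston [13]. Suppose that $S,T$ violate (b). Start with $B$ equal to the cube. While some $x_i$ with $i\in S$ has neighbours of measure at least $p$ in $B$, delete those neighbours from $B$. This takes at most $1/p$ steps.

At the end, $B$ contains every $y_j$ with $j\in T$. The set $A$ of points whose neighbours in $B$ have measure below $p$ contains every $x_i$ with $i\in S$. By the estimate on adjacent pairs, one of $A$ and $B$ has measure below $\delta/2$.

Both sets are determined by the at most $1/p$ selected points. Fix their indices and condition on those points. By Hoeffding's inequality, the probability that the smaller set receives its required $\delta M$ points is at most $e^{-\delta^2M/8}$. There are at most $(M+1)^{1/p}=e^{o(M)}$ choices of indices, because $5\tau^2<\tau/16$. This proves (b).

For every $N$, fix a configuration satisfying (a)–(c) with $\delta=1/(2N)$. Let $\mathcal F$ be the union of these classes on disjoint domains, with each function extended by zero.

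Suppose that $N$ ordinary brackets of width $1/4$ covered the $N$-th class under the uniform measure. We may take their endpoints to be binary. One bracket would contain $f_j$ for at least $M/N$ indices $j$. By (c), its upper endpoint would vanish on at least half of the domain, contradicting (b). So the bracketing numbers are unbounded.

By Theorem 1, it remains to show that $\mathcal F$ hides no expanders. Place the configurations in mutually orthogonal subspaces. Points and functions are then unit vectors, and adjacency still describes the class.

The mean of any $k'=8k/\tau$ distinct points, or of $k'$ distinct functions, has squared norm at most $5\tau/8$. Indeed, configurations contributing at least $k$ vectors account for at most $\tau/2$, by (a) and convexity. The others account for at most $k/k'$.

Now take a distribution on points, or on functions, whose mean vector has squared norm at least $3\tau/4$. By Jensen's inequality, $k'$ independent draws from it must contain a repetition with probability at least $\tau/8$. So it has an atom of mass at least $a_0=\tau/(8k'^2)$.

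Consider a pair as in Definition 1, with associated vectors $v_X$ and $w_F$. If $b=1$, then $\mathbb E\langle v_X,w_F\rangle\ge\tau$, and Theorem B gives $\langle\mathbb Ev_X,\mathbb Ew_F\rangle\ge\tau-4K_G\varepsilon$. If $b=0$, then $v_{X'}$ and $w_F$ are adjacent with probability at least $1-\varepsilon$, so $\langle\mathbb Ev_X,\mathbb Ew_F\rangle\ge\tau-2\varepsilon$. For small $\varepsilon$, it follows that $X$ or $F$ has an atom of mass at least $a_0$.

Say $\mathbb P[X=x_0]\ge a_0$, the other case being symmetric. The events $\{X=x_0\}$ and $\{F(x_0)\ne b\}$ never occur together, so $a_0\,\mathbb P[F(x_0)\ne b]\le\varepsilon$. Also $a_0\,\mathbb P[F(x_0)=b]\le\mathbb P[F(X')=b]\le\varepsilon$. Hence $\varepsilon\ge a_0/2$, and $\mathcal F$ does not hide expanders. ∎
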